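# An Order Barrier for Weakly A-Stable Methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** Boggs and Dennis based their analysis of perturbed iterations on weakly A-stable multistep methods, and carried it out for Euler's method. We determine how high the order of such a method can be, when the coefficients are real constants and the starting values are arbitrary. Weak A-stability does not imply zero-stability, so Dahlquist's first barrier does not apply. We show that zero-stability can be replaced by stability at any single point. If the stability region of a linear $k$-step method meets the open left half-plane, the order is at most $k+1$, and at most $k$ if the method is explicit. For $k$-step methods with $l$ derivatives or stages, one stable point on the negative real axis gives the bounds $l(k+1)$ and $lk$. All four bounds are attained by weakly A-stable methods. For fixed $k\ge 2$, we also show that $k-1$ is the highest order at which explicit linear $k$-step methods with constant step length can accelerate steepest descent on convex quadratics.

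## 1. Introduction

Unconstrained minimization, nonlinear equations and nonlinear least squares all lead to the search for a zero $x^*$ of a mapping $G\colon R^n\to R^n$. One way to look for it is to integrate the continuous analogue

$$x'(s)=-G(x),\qquad 0\le s<\infty. \tag{1.1}$$

With the appropriate $G$, Euler's method turns (1.1) into steepest descent, Newton's method or the Levenberg-Marquardt method. More generally, one can use a linear $k$-step method

$$\sum_{j=0}^k\alpha_jx_{m+j}=-t\sum_{j=0}^k\beta_jG(x_{m+j}),\qquad m=0,1,\dots, \tag{1.2}$$

with real generating polynomials $\rho(\zeta)=\sum\alpha_j\zeta^j$ and $\sigma(\zeta)=\sum\beta_j\zeta^j$.

Boggs and Dennis [2, Definition 4.1] isolated the property that such a method needs. They call it *weakly A-stable* if each real matrix $A$ with spectrum in the open right half-plane has an interval $[\underline t,\bar t\,]$, $0<\underline t<\bar t$, of step lengths with which the numerical solution of $x'=-A(x-x^*)$ tends to $x^*$. They prove that Euler's method has this property, and derive their perturbation bounds from that fact. Euler's method has order one. The purpose of this paper is to find the highest order that the property allows.

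The classical answer to questions of this kind is Dahlquist's first barrier [4]. A linear $k$-step method can have order $2k$, but a zero-stable one has order at most $k+2$. Zero-stability, however, concerns the limit $t\to0$, and the definition of Boggs and Dennis keeps $t$ away from zero.

The difference matters. For the $k$-step backward differentiation formula, $\sigma(\zeta)=\zeta^k$, so all zeros of $\rho-z\sigma$ tend to zero as $z\to\infty$. Each of these formulas is therefore weakly A-stable, with long steps, although none is zero-stable for $k\ge7$ [3]. One might hope that a well-chosen step length could likewise stabilize some method beyond Dahlquist's barrier.

We prove that it cannot. Our results are as follows.

(A) A $k$-step method with $l$ derivatives or stages which is stable at one point of the negative real axis has order at most $l(k+1)$, or $lk$ if it is explicit. These are exactly the highest orders of weakly A-stable methods (Theorems 3.2 and 3.3).

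(B) A linear $k$-step method of order at least $k+2$ is unstable at every point of the open left half-plane. If its order is at least $k+3$, or if it is explicit and of order at least $k+1$, it is also unstable on the whole imaginary axis (Corollary 4.4).

(C) Fix $k\ge2$, and apply an explicit linear $k$-step method with constant step length to convex quadratics of condition number $\kappa$. The coefficients may depend on $\kappa$. The best convergence factor is $1-\Theta(1/\kappa)$ at order $k$, and $1-\Theta(1/\sqrt\kappa)$ at orders $1,\dots,k-1$ (Theorem 5.2).

Our approach is to fix a step length and eliminate from the order conditions everything except the characteristic polynomial at that step length. This is done in Section 2. In Section 3 the zeros of that polynomial are moved to the unit circle until at most two remain inside, and a sign argument excludes what is left. In Section 4 one order condition is written as a Laplace transform which has no zeros in a half-plane. Section 5 returns to iterative methods.

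The closest earlier results are the barrier of Dahlquist [4] and its extension by Reimer [11], who bounded the order of zero-stable methods with $l$ derivatives by $l(k+1)+1$. Jeltsch and Nevanlinna [7] shortened the proof and added bounds for the error constant. All three papers assume zero-stability. It is also classical that zero-stable linear methods of order $k+2$ have no interval of stability adjoining the origin (see Stetter [14]). Jeltsch and Nevanlinna [5], [6] relate accuracy to the size and shape of the stability region. We know of no earlier form of the first barrier which assumes only one stable point, at an arbitrary distance from the origin.

Some of our tools are borrowed. Lemma 2.3 adapts an argument of Rodriguez-Villegas [12] on Hilbert polynomials. Lemmas 4.1 and 4.2 belong to Pólya's theory of trigonometric integrals [8]. Moving zeros to a boundary under affine constraints is a device from root optimization (cf. [1]). We prove all of these in the form needed.

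## 2. Order Conditions at a Fixed Step Length

We use the customary description of a method by its characteristic polynomial (cf. [5], [7]).

*Definition* 2.1. Let $k,l\ge1$. A *$(k,l)$-method* is one which, applied to $x'=-Ax$ with step length $t$, gives

$$\sum_{j=0}^k\varphi_j(-tA)\,x_{m+j}=0, \tag{2.1}$$

where the $\varphi_j$ are real polynomials of degree at most $l$ and $\varphi_k(0)\neq0$. Put $\Phi(\zeta,z)=\sum\varphi_j(z)\zeta^j$. The method is *explicit* if $\varphi_k$ is constant. It has *order* $p$ if

$$\Phi(e^z,z)=O(z^{p+1}),\qquad z\to0. \tag{2.2}$$

Its *stability set* $S$ consists of the complex $z$ for which $\varphi_k(z)\ne0$ and all zeros of $\Phi(\cdot,z)$ lie in the closed unit disc.

Multiple zeros on the unit circle are allowed, so $S$ contains the usual stability region. Method (1.2) has $l=1$ and $\Phi=\rho-z\sigma$. The definition also covers methods with $l$ derivatives and $k$-step Runge-Kutta methods with $l$ stages. Our upper bounds concern $\Phi$ alone, so they apply as well to the stability polynomial of a general linear method with $k$ values and $l$ stages.

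In the definition of weak A-stability we understand that (2.1) determines $x_{m+k}$ and that convergence holds for all starting values. When the step length varies, $t_m$ replaces $t$ in (2.1). Taking $n=1$, $A=1$ and a constant step length shows that

$$S\cap(-\infty,0)\neq\emptyset\quad\text{for every weakly A-stable method.} \tag{2.3}$$

Indeed, a zero $\zeta$ of $\Phi(\cdot,-t)$ with $|\zeta|>1$ would give the unbounded solution $\operatorname{Re}\zeta^m$.

To treat both kinds of method together, we put

$$N=\begin{cases}k&\text{if the method is explicit,}\\ k+1&\text{otherwise,}\end{cases}\qquad b=\frac{N-k}{2}\in\{0,\tfrac12\}.$$

**LEMMA 2.2.** *Let a $(k,l)$-method have order $p$, let $\varphi_k(-a)\neq0$, and write*
$$Q(\zeta)=\Phi(\zeta,-a)/\varphi_k(-a)=\sum_{j=0}^kq_j\zeta^j.$$
*Let $T$ be a complex polynomial of degree at most $p$ such that $T'+aT$ vanishes with multiplicity at least $l$ at $0,1,\dots,N-1$. Then*

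$$\sum_{j=0}^kq_jT(j)=0. \tag{2.4}$$

*Proof.* Let $D$ denote differentiation and $E=e^D$ the unit shift. By (2.2), $\Phi(E,D)T=0$. Expand
$$\Phi(\zeta,z)=\varphi_k(-a)Q(\zeta)+\sum_{i=1}^lQ_i(\zeta)(z+a)^i .$$
Each $Q_i$ has degree at most $N-1$. For $1\le i\le l$, the polynomial $(D+a)^iT=(D+a)^{i-1}(T'+aT)$ vanishes at $0,\dots,N-1$. Hence $Q_i(E)(D+a)^iT$ vanishes at $0$, and (2.4) follows. ∎

Our test polynomials will be built from

$$B_\nu(y)=\prod_{j=0}^{\nu-1}\Big(y-j+\frac{\nu-1}{2}\Big).$$

Thus $B_0=1$, $B_1=y$ and $B_2=y^2-\frac14$. For a monic polynomial $R=\sum r_j\zeta^j$ of degree $d$, define

$$R[f](y)=\sum_{j=0}^dr_jf(y+j-d/2).$$

The operator belonging to a product of polynomials is the composition of the operators of the factors.

We call a polynomial *Hurwitz* if it has no zeros with positive real part. We call it *strictly Hurwitz* if it is nonconstant and all its zeros have negative real part. Complex coefficients are allowed.

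**LEMMA 2.3.** *Let $R$ be monic of degree $d\le\nu$, with all zeros in the closed unit disc, and let $H$ be Hurwitz. Then*
$$R[B_\nu^lH]=B_{\nu-d}^l\widetilde H,$$
*where $\widetilde H$ is Hurwitz. If $H$ is strictly Hurwitz, so is $\widetilde H$.*

*Proof.* It suffices to treat $R=\zeta-c$ with $|c|\le1$. Since $B_\nu(y\pm\frac12)=(y\pm\frac\nu2)B_{\nu-1}(y)$, the identity holds with

$$\widetilde H(y)=(y+\tfrac\nu2)^lH(y+\tfrac12)-c\,(y-\tfrac\nu2)^lH(y-\tfrac12). \tag{2.5}$$

Let $\operatorname{Re}y>0$. Then $|y+\frac\nu2|>|y-\frac\nu2|$, and $|y+\frac12-w|>|y-\frac12-w|$ for every zero $w$ of $H$. So the first term of (2.5) is larger in modulus than the second, and $\widetilde H(y)\ne0$.

If $H$ is strictly Hurwitz, the first term is also larger when $\operatorname{Re}y=0$. The operator lowers degrees by at most one, so $\deg\widetilde H\ge\deg H+l-1\ge1$. Hence $\widetilde H$ is strictly Hurwitz. ∎

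## 3. Stability at a Point of the Negative Axis

In this section $a>0$ is fixed. For $i=0,1$, let

$$f_i(y)=y^iB_N(y)^l,\qquad T_i(s)=\int_{-\infty}^0e^{au}f_i\Big(s+u-\frac{N-1}2\Big)\,du .$$

Then $T_i$ is a real polynomial of degree $lN+i$, and
$$T_i'(s)+aT_i(s)=f_i\big(s-(N-1)/2\big),$$
which vanishes with multiplicity at least $l$ at $0,\dots,N-1$.

Define a linear map $\Lambda=(\Lambda_0,\Lambda_1)$ from the real polynomials $Q=\sum q_j\zeta^j$ of degree at most $k$ to $R^2$ by
$$\Lambda_i(Q)=\sum_jq_jT_i(j).$$
By Lemma 2.2, order $lN+1$ forces $\Lambda$ to vanish on the characteristic polynomial at $z=-a$. We first examine $\Lambda$ on polynomials whose zeros all have modulus one.

**LEMMA 3.1.** *Let $R$ be real and monic of degree $k-1$, with all zeros on the unit circle, and let $\mu\ge0$ be the multiplicity of its zero at $1$. Then*
$$\det\big(\Lambda((\zeta+1)R),\ \Lambda((\zeta-1)R)\big)$$
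*is nonzero and has the sign $(-1)^{lk+\mu}$.*

*Proof.* Put $g_i=R[f_i]$. We need three facts about these real polynomials.

First, write $R=(\zeta-1)^\mu R_1$. Then $R_1(1)>0$, since $R_1$ is real, monic and without zeros in $[1,\infty)$. Also $\mu<lN$. Hence $g_i$ has degree $lN+i-\mu$ and a positive leading coefficient.

Second, $\zeta^{k-1}R(1/\zeta)=\pm R(\zeta)$, and $f_i$ is even or odd. So $g_i$ is even or odd, according to its degree.

Third, Lemma 2.3 gives $g_i=B_{2b+1}^lH_i$ with $H_i$ Hurwitz. Thus $H_i$ is even or odd and is positive for $y>0$. In particular, $g_i(y)>0$ for $y>b$.

Now set
$$I_i=\int_{-\infty}^{-b}e^{ay}g_i(y)\,dy,\qquad J_i=\int_{-b}^{1-b}e^{ay}g_i(y)\,dy .$$
By parity, $I_i$ has the sign $(-1)^{lN+i-\mu}$. If $b=0$, then $J_i>0$. If $b=\frac12$, then
$$(-1)^lJ_i=\int_0^{1/2}(\tfrac14-y^2)^l\,(e^{ay}\pm e^{-ay})\,H_i(y)\,dy>0,$$
whichever parity $H_i$ has. So $J_0$ and $J_1$ both have the sign $(-1)^{l(N-k)}$, while $I_0$ and $I_1$ have opposite signs. It follows that $I_0J_1-I_1J_0$ is nonzero and has the sign $(-1)^{lk+\mu}$.

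Finally, for real $c$,

$$\begin{aligned}\Lambda_i((\zeta-c)R)&=\int_{-\infty}^0e^{au}\big[g_i(u+1-b)-c\,g_i(u-b)\big]\,du\\&=e^{ab}\big[(e^{-a}-c)I_i+e^{-a}J_i\big].\end{aligned}$$

Taking $c=-1$ and $c=1$, we find that the determinant equals $2e^{a(2b-1)}(I_0J_1-I_1J_0)$. ∎

We can now prove the barrier.

**THEOREM 3.2.** *If a $(k,l)$-method has order $p$ and its stability set contains a negative real number, then $p\le l(k+1)$. If the method is also explicit, then $p\le lk$.*

*Proof.* Suppose that $-a\in S$ with $a>0$, and that $p\ge lN+1$. By Lemma 2.2, there is a real monic $Q$ of degree $k$ with all zeros in the closed unit disc and $\Lambda(Q)=0$. Among all such polynomials, choose one with the least number $d$ of zeros in the open disc, counted with multiplicity. Write $Q=PR$, where $P$ and $R$ are real and monic, $P$ has these $d$ zeros, and the zeros of $R$ lie on the unit circle.

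We claim that $d\le2$. Otherwise the real polynomials of degree less than $d$ form a space of dimension at least three, so $\Lambda(UR)=0$ for some nonzero $U$ in that space. Consider the real $\tau$ for which $P+\tau U$ has all its zeros in the open disc. They form an open set containing $0$. This set is bounded, because the coefficients of such polynomials are bounded. At a boundary point $\tau$, the zeros of $P+\tau U$ lie in the closed disc and at least one lies on the circle. Then $(P+\tau U)R$ contradicts the choice of $Q$.

If $d=0$, transfer a real linear or quadratic factor from $R$ to $P$. In every case $P$ now has degree one or two, and its zeros lie in the closed disc.

If $P$ is linear, it is a nontrivial combination of $\zeta+1$ and $\zeta-1$. Then $\Lambda(PR)\neq0$ by Lemma 3.1, a contradiction.

If $P$ is quadratic, write
$$P=c_0(\zeta+1)^2+c_1(\zeta^2-1)+c_2(\zeta-1)^2 .$$
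Since $P$ is monic and has no real zero outside $[-1,1]$,
$$c_0=P(1)/4\ge0,\qquad c_2=P(-1)/4\ge0,\qquad c_0+c_1+c_2=1 .$$
Let $v_0,v_1,v_2$ be the images under $\Lambda$ of $(\zeta+1)^2R$, $(\zeta^2-1)R$ and $(\zeta-1)^2R$. Then $c_0v_0+c_1v_1+c_2v_2=0$. Taking the determinant with $v_1$ gives

$$c_0\det(v_0,v_1)=c_2\det(v_1,v_2). \tag{3.1}$$

Apply Lemma 3.1 to $(\zeta+1)R$ and to $(\zeta-1)R$. Their multiplicities at $1$ differ by one, so the determinants in (3.1) are nonzero and have opposite signs. Therefore $c_0=c_2=0$. This leaves $c_1=1$ and $v_1=0$, which contradicts $\det(v_0,v_1)\ne0$. ∎

The bounds are attained by the classical Adams formulas and their Hermite analogues.

**THEOREM 3.3.** *For all $k,l\ge1$, the highest order of a weakly A-stable $(k,l)$-method is $l(k+1)$. The highest order of an explicit one is $lk$.*

*Proof.* The upper bounds follow from (2.3) and Theorem 3.2.

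Conversely, let $N=k$ or $N=k+1$. Hermite interpolation gives real weights $w_{ij}$ such that
$$\int_{k-1}^kg(s)\,ds=\sum_{j=0}^{N-1}\sum_{i=1}^lw_{ij}\,g^{(i-1)}(j)$$
for all polynomials $g$ of degree less than $lN$. Consider the method with
$$\Phi(\zeta,z)=\zeta^k-\zeta^{k-1}-\sum_{i,j}w_{ij}z^i\zeta^j .$$
It is explicit if $N=k$. Taking $g=T'$ shows that $(\Phi(E,D)T)(0)=0$ whenever $\deg T\le lN$, so it has order $lN$.

As $z\to0$, one zero of $\Phi(\cdot,z)$ is $1+z+O(z^2)$, and the others stay in a compact subset of the open unit disc. Let $A$ have its spectrum in the open right half-plane. For a small $t_0>0$, the block companion matrix $M(t_0)$ of (2.1) then has spectral radius less than one. Choose a norm in which $\|M(t_0)\|<1$. By continuity, $\|M(t)\|$ is bounded by a number less than one on an interval about $t_0$. Every sequence of step lengths in that interval gives convergence. ∎

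## 4. Stability at a Point of the Left Half-Plane

Theorem 3.2 leaves open whether a method of higher order might work for particular matrices with nonreal eigenvalues. Such matrices can arise even in minimization, since the derivative of a finite-difference gradient need not be symmetric. For linear multistep methods we now exclude this possibility.

Let $\Pi$ be the open right half-plane. Let $\mathcal H$ be the class of entire functions, not identically zero, which are locally uniform limits of Hurwitz polynomials. By Hurwitz's theorem, they have no zeros in $\Pi$.

**LEMMA 4.1.** *Let $F\in\mathcal H$ have no multiple zeros on the imaginary axis. Let $\operatorname{Re}c\le0$, and suppose that $\widetilde F=F'-cF$ is not identically zero. Then $\widetilde F\in\mathcal H$, and $\widetilde F$ has no multiple zeros on the imaginary axis. If $\operatorname{Re}c<0$, it has no zeros there at all.*

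*Proof.* A nonconstant Hurwitz polynomial $f$ satisfies $\operatorname{Re}(f'/f)>0$ in $\Pi$. So for every Hurwitz $f$, the polynomial $f'-cf$ is Hurwitz or zero. Passing to the limit gives $\widetilde F\in\mathcal H$ and

$$\operatorname{Re}(\widetilde F/F)\ge-\operatorname{Re}c\ge0\quad\text{in }\Pi. \tag{4.1}$$

Let $\widetilde F(a_0)=0$ with $\operatorname{Re}a_0=0$. Then $F(a_0)\neq0$, since otherwise $a_0$ would be a multiple zero of $F$. Thus $\widetilde F/F$ is analytic at $a_0$ and vanishes there, and (4.1) forces $\operatorname{Re}c=0$. If this zero had order two or more, $\widetilde F/F$ would have negative real part at some nearby points of $\Pi$, contrary to (4.1). ∎

**LEMMA 4.2.** *Let $\nu\ge0$ be an integer and let $H$ be Hurwitz. Then*
$$F(a)=\int_{-1/2}^{1/2}e^{ay}(\tfrac14-y^2)^\nu H(y)\,dy$$
*has no zeros with $\operatorname{Re}a>0$. If $H$ is strictly Hurwitz, $F$ has no zeros with $\operatorname{Re}a\ge0$.*

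*Proof.* Let $F_\nu$ be the integral with $H=1$. We show by induction that $F_\nu$ is a limit of even Hurwitz polynomials and has no multiple zeros on the imaginary axis. This holds for
$$F_0(a)=\frac{\sinh(a/2)}{a/2}=\prod_{j\ge1}\Big(1+\frac{a^2}{4\pi^2j^2}\Big).$$
Integration by parts gives $aF_{\nu+1}(a)=2(\nu+1)F_\nu'(a)$. If $f$ is even, nonconstant and Hurwitz, then $f'(a)/a$ is an even Hurwitz polynomial. This observation and Lemma 4.1 with $c=0$ complete the induction.

Now $F=H(d/da)F_\nu$. Factor $H$ and apply Lemma 4.1 once for each linear factor. None of the functions which occur is identically zero, because each is the Laplace transform of a nonzero continuous function on $[-\frac12,\frac12]$. ∎

**THEOREM 4.3.** *Let a $(k,l)$-method have order $p$, and let $z\in S$.*

(i) *If $\operatorname{Re}z<0$, then $p\le l(k+2)-1$.*

(ii) *If $\operatorname{Re}z=0$, then $p\le l(k+2)$.*

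(iii) *If $\operatorname{Re}z\le0$ and the method is explicit, then $p\le l(k+1)-1$.*

*Proof.* For explicit methods, (iii) implies (i) and (ii). So we take $N=k+1$ in (i) and (ii), and $N=k$ in (iii).

Put $a=-z$ and let $Q$ be as in Lemma 2.2. Let $f=B_{N+1}^lH$, where $H=1$ in cases (i) and (iii), and $H=y+1$ in case (ii). In each case the assertion is that $p<\deg f$. Suppose instead that $p\ge\deg f$, and define
$$Y(s)=f(s+1-N/2),\qquad T(s)=\int_{-1}^0e^{au}Y(s+u)\,du .$$
Then $\deg T\le p$, and
$$T'(s)+aT(s)=Y(s)-e^{-a}Y(s-1).$$
Since $Y$ has zeros of multiplicity at least $l$ at $-1,0,\dots,N-1$, Lemma 2.2 applies to $T$. It gives

$$0=\int_{-1}^0e^{au}\,Q[f](u+1-b)\,du=e^{a(b-1)}\int_{-b}^{1-b}e^{ay}B_{2b+1}(y)^l\,\widetilde H(y)\,dy. \tag{4.2}$$

By Lemma 2.3, $\widetilde H$ is Hurwitz, and it is strictly Hurwitz in case (ii).

In cases (i) and (ii), $b=\frac12$, and (4.2) contradicts Lemma 4.2 with $\nu=l$. In case (iii), $b=0$, and the last integral in (4.2) equals
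$$e^{a/2}\int_{-1/2}^{1/2}e^{ay}(y+\tfrac12)^l\,\widetilde H(y+\tfrac12)\,dy .$$
The polynomial in this integrand is strictly Hurwitz, so (4.2) contradicts Lemma 4.2 with $\nu=0$. ∎

The case $l=1$ is result (B) of the introduction.

**COROLLARY 4.4.** *The stability set of a linear $k$-step method of order $p\ge k+2$ contains no point with $\operatorname{Re}z<0$. If $p\ge k+3$, or if the method is explicit and $p\ge k+1$, it contains no point with $\operatorname{Re}z\le0$.*

At $z=0$ this recovers Dahlquist's bounds $k+2$ and $k$. By Theorem 3.3, the first and third thresholds are sharp for every $k$. The second is sharp for even $k$, since zero-stable methods of order $k+2$ then exist [4].

For $l\ge2$ and nonreal $z$, we do not know whether Theorem 4.3 is sharp. This does not affect weak A-stability, which Theorem 3.3 settles for every $l$. We make no assertion about $\operatorname{Re}z>0$.

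## 5. Application to Iterative Methods

We now state what the barrier means for the iteration (1.2) with a constant step length.

### 5.1. *Methods Beyond the Barrier*

Theorem 4.3 of Boggs and Dennis [2] keeps Euler's iterates near $x^*$ for all starting points in a neighborhood. Beyond the barrier, this fails for every smooth problem of their kind and every admissible step length.

**THEOREM 5.1.** *Let $G$ be continuously differentiable near a zero $x^*$, and let $A=G'(x^*)$ have an eigenvalue with positive real part. Let (1.2) have order $k+2$, or be explicit and have order $k+1$. Let $t>0$ be such that $\alpha_kI+t\beta_kA$ is nonsingular. Then $x^*$ has a neighborhood $\Omega$ such that the starting values $(x_0,\dots,x_{k-1})$ of solutions of (1.2) which remain in $\Omega$ form a set of measure zero in $R^{kn}$.*

*Proof.* Put $X_m=(x_m,\dots,x_{m+k-1})$. By the implicit function theorem, solutions in a small ball $\Omega$ satisfy $X_{m+1}=\Psi(X_m)$, where $\Psi$ is continuously differentiable. Its derivative $M$ at $(x^*,\dots,x^*)$ is the block companion matrix of (2.1). If $\lambda$ is an eigenvalue of $A$, then $\alpha_k+t\beta_k\lambda\ne0$, and the zeros of $\rho+t\lambda\sigma$ are eigenvalues of $M$. By Corollary 4.4, $M$ has an eigenvalue of modulus greater than one.

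The rest is the usual cone argument. Split $R^{kn}=W_1\oplus W_2$ into the invariant subspaces for the eigenvalues of modulus greater than one and at most one. Choose $\eta>0$ and norms such that
$$\|Mw\|\ge(1+3\eta)\|w\|\ \text{ on }W_1,\qquad \|Mw\|\le(1+\eta)\|w\|\ \text{ on }W_2,$$
and use the maximum of the two norms on the sum. Shrink $\Omega$ so that $\Psi-M$ has Lipschitz constant at most $\eta$ on $\Omega^k$.

Let $(w_1,w_2)$ be the difference of two solutions in $\Omega$ at some step, and let $(w_1',w_2')$ be the next difference. If $\|w_1\|\ge\|w_2\|$, then
$$\|w_1'\|\ge(1+2\eta)\|w_1\|\ge\|w_2'\|.$$
The differences are then unbounded unless $w_1=0$. So the initial difference must satisfy $\|w_1\|\le\|w_2\|$. The starting values in question therefore lie on a Lipschitz graph over a subset of the proper subspace $W_2$, and such a graph has measure zero. ∎

The theorem applies equally to a finite-difference approximation of $G$, at any zero of that approximation where the hypotheses hold.

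### 5.2. *Steepest Descent*

Let $G(x)=A(x-x^*)$, where $A$ is symmetric with spectrum in $[1,\kappa]$. The worst-case convergence factor of (1.2) is

$$r=\max\{|\zeta|:\ \rho(\zeta)+t\lambda\sigma(\zeta)=0,\ 1\le\lambda\le\kappa\}.$$

For fixed $k$, let $r_p(\kappa)$ be the infimum of $r$ over all $t>0$ and all explicit linear $k$-step methods of order $p$. The method may depend on $\kappa$ and need not be zero-stable.

Scieur, Roulet, Bach and d'Aspremont [13] identified Polyak's heavy ball iteration [9] as a two-step method of order one, which gives the case $k=2$ of (iii) below. Jeltsch and Nevanlinna showed that explicit methods of order $k-1$ can have arbitrarily long stability intervals ([5, Theorem 4.2]; see also [10]). The next theorem determines the size of the convergence factor at every order.

**THEOREM 5.2.** *For each $k\ge2$ there are constants $c,C>0$, depending only on $k$, such that for all $\kappa\ge1$:*

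(i) $r_p(\kappa)\ge1$ *if $p\ge k+1$;*

(ii) $1-C/\kappa\le r_k(\kappa)\le1-c/\kappa$;

(iii) $1-2/\sqrt\kappa\le r_p(\kappa)\le1-c/\sqrt\kappa$ *if $1\le p\le k-1$.*

*The upper bounds are achieved by weakly A-stable methods.*

*Proof.* Part (i) follows from Theorem 3.2.

*Upper bound in* (ii). Take the explicit method of Theorem 3.3 with $l=1$. There is an $a_0>0$ such that its zeros at $z=-a$ have modulus at most $1-a/2$ for $0<a\le a_0$. Take $t=a_0/\kappa$.

*Lower bound in* (ii). Let the method have order $k$, let $-a\in S$ with $a>0$, and put
$$V(s)=s(s-1)\cdots(s-k+1),\qquad T(s)=\int_{-\infty}^0e^{au}V(s+u)\,du .$$
Lemma 2.2 gives $\sum q_jT(j)=0$, where $q_k=1$ and $|q_j|\le2^k$. As $a\to\infty$, $aT(j)$ tends to $V(j)$, which is $k!$ for $j=k$ and zero for $0\le j<k$. Hence $a\le a_1$, where $a_1$ depends only on $k$.

Moreover,
$$T(j)=e^{-aj}T(0)+\int_0^je^{a(s-j)}V(s)\,ds,\qquad |T(0)|\ge k!/a^{k+1}.$$
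The integrals are bounded independently of $a$. Hence, with $C_1$ depending only on $k$,
$$|Q(e^{-a})|\le C_1a^{k+1}\le C_1a_1a^k.$$
So $Q$ has a zero within $C_2a$ of $e^{-a}$, where $C_2=(C_1a_1)^{1/k}$. That zero has modulus at least $1-(1+C_2)a$.

If $r<1$, then both $-t\kappa$ and $-t$ belong to $S$. Therefore $t\le a_1/\kappa$ and $r\ge1-(1+C_2)a_1/\kappa$.

*Lower bound in* (iii). This is the standard Chebyshev argument. For the scalar problem $x'=-\lambda x$ with all starting values equal to one, $x_m$ is a polynomial in $\lambda$ of degree at most $m$ which equals one at $\lambda=0$. Its maximum modulus on $[1,\kappa]$ is thus at least $((\sqrt\kappa-1)/(\sqrt\kappa+1))^m$. For each $r'>r$, compactness gives $x_m=O(r'^m)$ uniformly on $[1,\kappa]$. Hence $r\ge1-2/\sqrt\kappa$.

*Upper bound in* (iii). It suffices to treat $p=k-1$. Put
$$\delta=\frac1{4\sqrt\kappa},\qquad\gamma=1-\delta,\qquad\epsilon=10^{-k}\delta,\qquad t=\frac{\delta^2}{1-\gamma^2},$$
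and start from the heavy ball polynomials
$$\rho_0=(\zeta-1)(\zeta-\gamma^2),\qquad\sigma_0=(1-\gamma^2)\zeta .$$
For $1\le\lambda\le\kappa$, the polynomial
$$\rho_0+t\lambda\sigma_0=\zeta^2-\big(2\gamma-\delta^2(\lambda-1)\big)\zeta+\gamma^2$$
has zeros $\gamma e^{\pm i\theta}$ with $0\le\theta\le\pi/2$.

Write $u=\zeta-1$ and $W=(u+\epsilon)^{k-2}$. Let $K$ be the Taylor polynomial of degree $k-1$ in $u$ of $(\rho_0-\sigma_0\log\zeta)W$, and set
$$\rho=\rho_0W-K,\qquad\sigma=\sigma_0W .$$
This is an explicit $k$-step method. It has order $k-1$, because $\rho-\sigma\log\zeta=O(u^k)$.

The series of $\rho_0-\sigma_0\log\zeta$ begins with $u^2$, and its coefficients have modulus at most one. So $K$ has no constant or linear term, and its coefficient of $u^j$ has modulus at most $2^{k-2}\epsilon^{k-j}$. On the circle $\Gamma$ given by $|\zeta|=1-\epsilon/2$ we have $|u+\epsilon|\ge\epsilon/2$, and hence $|u|+\epsilon\le5|u+\epsilon|$. It follows that

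$$|K|\le2^{k-2}\epsilon\,|u|\,(|u|+\epsilon)^{k-2}\le\delta\,|u|\,|W|/100\quad\text{on }\Gamma. \tag{5.1}$$

Fix $\zeta\in\Gamma$. Its distances from $\gamma e^{\pm i\theta}$ are both at least $\delta/2$. Let $L$ be the larger one. Then $|\zeta-\gamma\cos\theta|\le L$ and $\gamma(1-\cos\theta)\le\gamma\sin\theta\le L$, so $|\zeta-\gamma|\le2L$. Thus $|u|\le2L+\delta\le4L$, and

$$|\rho_0+t\lambda\sigma_0|\ge\delta\,|u|/8\quad\text{on }\Gamma. \tag{5.2}$$

By (5.1), (5.2) and Rouché's theorem, $\rho+t\lambda\sigma$ has as many zeros inside $\Gamma$ as $(\rho_0+t\lambda\sigma_0)W$, namely $k$. Hence
$$r\le1-\frac{\epsilon}{2}=1-\frac{10^{-k}}{8\sqrt\kappa}.$$

Finally, $|\rho_0|\ge\delta|u|/2$ on $\Gamma$. So Rouché's theorem also shows that $\rho$ has $k-1$ zeros inside $\Gamma$, and its remaining zero is $1$. The last paragraph of the proof of Theorem 3.3 now shows that the method is weakly A-stable. ∎

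## References

1. V. D. BLONDEL, M. GÜRBÜZBALABAN, A. MEGRETSKI & M. L. OVERTON (2012) "Explicit solutions for root optimization of a polynomial family with one affine constraint," *IEEE Trans. Automat. Control*, v. 57, pp. 3078–3089.

2. P. T. BOGGS & J. E. DENNIS, JR. (1976) "A stability analysis for perturbed nonlinear iterative methods," *Math. Comp.*, v. 30, pp. 199–215.

3. C. W. CRYER (1972) "On the instability of high order backward-difference multistep methods," *BIT*, v. 12, pp. 17–25.

4. G. DAHLQUIST (1956) "Convergence and stability in the numerical integration of ordinary differential equations," *Math. Scand.*, v. 4, pp. 33–53.

5. R. JELTSCH & O. NEVANLINNA (1981) "Stability of explicit time discretizations for solving initial value problems," *Numer. Math.*, v. 37, pp. 61–91.

6. R. JELTSCH & O. NEVANLINNA (1982) "Stability and accuracy of time discretizations for initial value problems," *Numer. Math.*, v. 40, pp. 245–296.

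7. R. JELTSCH & O. NEVANLINNA (1984) "Dahlquist's first barrier for multistage multistep formulas," *BIT*, v. 24, pp. 538–555.

8. G. PÓLYA (1927) "Über trigonometrische Integrale mit nur reellen Nullstellen," *J. Reine Angew. Math.*, v. 158, pp. 6–18.

9. B. T. POLYAK (1964) "Some methods of speeding up the convergence of iteration methods," *USSR Comput. Math. Math. Phys.*, v. 4, no. 5, pp. 1–17.

10. V. REPNIKOV, B. FALEICHIK & A. MOYSA (2020) "Stabilized explicit Adams-type methods," arXiv:2012.06767.

11. M. REIMER (1968) "Finite difference forms containing derivatives of higher order," *SIAM J. Numer. Anal.*, v. 5, pp. 725–738.

12. F. RODRIGUEZ-VILLEGAS (2002) "On the zeros of certain polynomials," *Proc. Amer. Math. Soc.*, v. 130, pp. 2251–2254.

13. D. SCIEUR, V. ROULET, F. BACH & A. D'ASPREMONT (2017) "Integration methods and accelerated optimization algorithms," arXiv:1702.06751.

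14. H. J. STETTER (1973) *Analysis of Discretization Methods for Ordinary Differential Equations*, Springer-Verlag, Berlin.
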